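Claude

*Autonomous unpublished manuscript*

Research Article

# Asymptotically Strict Quasi-ϕ-Pseudocontractions Include All Contractions Only in Spaces Isomorphic to Hilbert Space

The reach of asymptotically strict quasi-$\phi$-pseudocontractions is studied, with $\phi$ allowed to be any Bregman distance fixed in advance. The class is shown to miss the typical nonexpansive mapping of a bounded convex body unless the space is a Hilbert space, and the typical affine contraction unless the space is isomorphic to one. Constants shared by all contractions of a given ratio are shown to obey a sharp lower bound in terms of the Banach–Mazur distance to Hilbert space.

## 1. Introduction

Throughout, $E$ is a real Banach space of dimension at least two, $C\subset E$ is nonempty, closed, and convex, and $F(T)$ is the fixed-point set of a mapping $T:C\to C$. If
$$\|Tx-Ty\|\le c\|x-y\|,\quad \forall x,y\in C, \tag{1.1}$$
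we call $T$ nonexpansive when $c=1$, and a $c$-contraction, or simply a contraction, when $c<1$.

In Hilbert spaces, these mappings lie in the class of asymptotically strict pseudocontractions, whose fixed points Kim and Xu [1] approximated by hybrid projections. In a smooth Banach space with duality mapping $J$, such algorithms are built on Alber's functional [2]
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2, \tag{1.2}$$
and the assumption on $T$ is rewritten in terms of $\phi$; see Matsushita and Takahashi [3]. Versions for other Bregman distances appear in [4, 5].

In 2011, Qin, Wang, and Cho [6] called $T$ an asymptotically strict quasi-$\phi$-pseudocontraction if $F(T)\ne\emptyset$ and, for some $\kappa\in[0,1)$ and nonnegative $\mu_n\to0$,
$$\phi(p,T^nx)\le(1+\mu_n)\phi(p,x)+\kappa\phi(x,T^nx),\quad\forall x\in C,\ p\in F(T),\ n\ge1. \tag{1.3}$$
Their main result reads as follows.

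**Theorem QWC.** *Suppose that $E$ is uniformly convex and smooth, and that $T$ satisfies (1.3), has closed graph, is uniformly asymptotically regular, and has a nonempty bounded fixed-point set. Given $x_0\in E$, put $C_1=C$ and*
$$\begin{gathered}x_n=\Pi_{C_n}x_0,\qquad M_n=\sup_{p\in F(T)}\phi(p,x_n),\\ C_{n+1}=\{u\in C_n:(1-\kappa)\phi(x_n,T^nx_n)\le2\langle x_n-u,Jx_n-JT^nx_n\rangle+\mu_nM_n\},\end{gathered}\tag{1.4}$$
*where $\Pi_Kx_0$ minimizes $\phi(\cdot,x_0)$ over $K$. Then $x_n\to\Pi_{F(T)}x_0$ in norm.*

Nonexpansiveness in norm and nonexpansiveness with respect to $\phi$ are known to differ. Condition (1.3), however, is generous: the first $\mu_n$ may be huge, the $\kappa$-term never disappears, and all constants may depend on $T$. One may therefore hope that it covers the contractions, at least after a renorming or a better choice of Bregman distance. The example in [6] lies in $\ell_2$ and leaves this question open.

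We show that no such improvement of Theorem QWC is possible outside the spaces isomorphic to Hilbert space. Let $d(E)$ denote the Banach–Mazur distance from $E$ to Hilbert space, and let the Bregman distance be fixed before the mapping.

1. If all $c$-contractions of $E$ satisfy (1.3) with the same constants, then
$$c^n\,d(E)\le\frac{1+\mu_n+\kappa}{\sqrt{1+(1-\kappa)\mu_n}}. \tag{1.5}$$
For each $n$ with $c^n\le1/2$, equality can occur (Theorem 3.1).
2. If $d(E)=\infty$, the typical affine contraction, in the sense of Baire category, violates (1.3) for every $n$, $\mu_n$, and $\kappa<1$ (Theorem 3.2).
3. If $E$ is not a Hilbert space, the typical nonexpansive mapping of a bounded convex body lies outside the class (Theorem 3.3).

For $\phi$ itself, we also determine exactly the norms for which the class contains every contraction (Theorem 3.4), and show that algorithm (1.4) can fail on affine contractions (Corollary 3.7).

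The closest earlier results known to us concern norms and convex functions. By Kwapień's theorem [7], a space that is both 2-uniformly convex and 2-uniformly smooth is isomorphic to a Hilbert space; related local results are in [8]. Obtaining an inner product from a second derivative is a classical idea in that area. Kovalev [9] studied convex functions with uniformly round sections and, as we recall it, showed that they restrict the type and cotype of the space. The qualitative content of Theorem 3.1 for $\kappa=0$ is close to his theory. We know of no earlier version of the sharp bound (1.5), or of Theorems 3.2–3.4, which assume no uniformity of the constants.

## 2. Preliminaries

By a *kernel* we mean a continuous, convex, Gâteaux differentiable function $f:E\to\mathbb R$ that is affine on no nonempty open set. Its Bregman distance is
$$D(x,y)=f(x)-f(y)-\langle x-y,f'(y)\rangle\ge0. \tag{2.1}$$
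Since $f'$ is locally bounded and norm-to-weak\* continuous [10], $D$ is jointly continuous. The square of any equivalent smooth norm is a kernel, and then $D$ is the functional $\phi$ of that norm. We will use the identity
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{2.2}$$

**Definition 2.1.** Let $\mu\ge0$ and $\kappa\in[0,1]$. A triple $(p,x,y)$ is *$(\mu,\kappa)$-admissible* if
$$D(p,y)\le(1+\mu)D(p,x)+\kappa D(x,y). \tag{2.3}$$
We write $T\in\mathcal P_f(C)$ if $T:C\to C$ has a fixed point and satisfies (1.3), with $D$ in place of $\phi$, for some $\kappa\in[0,1)$ and nonnegative $\mu_n\to0$.

Admissibility is a closed condition on the triple, and it persists when $\mu$ or $\kappa$ increases. With the pair $(\mu,\kappa)$ we associate the numbers
$$\Lambda=\frac{1+\mu+\kappa}{\sqrt{1+(1-\kappa)\mu}},\qquad\theta=\frac{\kappa}{1+\mu+\kappa},\qquad b=\theta\Lambda. \tag{2.4}$$
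They satisfy $0\le b\le\kappa$ and $\Lambda\ge1+b$.

The distance $d(E)$ is the infimum of those $\lambda$ for which some Hilbert norm satisfies $\|\cdot\|\le|\cdot|\le\lambda\|\cdot\|$ on $E$. It equals $\infty$ if there is no such norm. Four lemmas will be used.

**Lemma 2.2** (see [11]). *If $d(Y)\le\lambda$ for every finite-dimensional subspace $Y$ containing a given vector, then $E$ has a Hilbert norm with $\|\cdot\|\le|\cdot|\le\lambda\|\cdot\|$.*

Indeed, one takes the pointwise limit of such norms on the subspaces $Y$ along an ultrafilter refining their order by inclusion. In particular, the infimum defining $d(E)$ is attained when it is finite.

**Lemma 2.3** (see [12]). *Let $C$ be bounded, and let $\mathcal N(C)$ be the complete metric space of nonexpansive selfmappings of $C$ with the uniform metric. For a residual set of $T\in\mathcal N(C)$, the iterates $T^n$ converge uniformly to a unique fixed point.*

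**Lemma 2.4.** *Let $Q$ be a positive semidefinite quadratic form on a finite-dimensional subspace $Y\subset E$, and put $|\cdot|=\sqrt Q$. For $h,k\in Y$, the inequality*
$$Q(k)\le(1+\mu)Q(h)+\kappa Q(h-k) \tag{2.5}$$
*is equivalent to*
$$|k|\le\Lambda|h-\theta k|. \tag{2.6}$$
*If $Q\neq0$, $\gamma>0$, and (2.5) holds whenever $\|k\|\le\gamma\|h\|$, then $Q$ is positive definite and $\gamma\,d(Y)\le\Lambda$.*

*Proof.* The equivalence follows by completing the square:
$$(1+\mu)Q(h)+\kappa Q(h-k)-Q(k)=(1+\mu+\kappa)\left(Q(h-\theta k)-\Lambda^{-2}Q(k)\right).$$
Let $u,w\in Y$ satisfy $\|u\|=\|w\|=1$, and put $k=\gamma w$. One of the two vectors $h=\theta k\pm u$ has $\|h\|\ge1$. For that vector, (2.6) gives $\gamma|w|\le\Lambda|u|$. As $u$ and $w$ are arbitrary and $Q\ne0$, both conclusions follow. □

The next lemma replaces an arbitrary kernel by a quadratic one without changing the constants.

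**Lemma 2.5.** *Let $f$ be a kernel and $V\subset E$ a nonempty open set. There is $e\in E$ such that each finite-dimensional subspace $Y\ni e$ carries a positive semidefinite quadratic form $Q$ with $Q(e)>0$ and the following property. If $h,k\in Y$, $t_0>0$, and $(p,p+th,p+tk)$ is $(\mu,\kappa)$-admissible for all $p\in V$ and $0<t<t_0$, then (2.5) holds.*

*Proof.* Since $f$ is not affine on any ball in $V$, there are $a$ and $e$ such that
$$[a-e,a+e]\subset V,\qquad f(a+e)+f(a-e)>2f(a).$$
Given $Y\ni e$, put
$$g(y)=\int_Yf(a+y-z)\eta(z)\,dz,\quad y\in Y, \tag{2.7}$$
where $\eta$ is a smooth probability density on $Y$. We take its support so close to $0$ that $[a-e,a+e]-\operatorname{supp}\eta\subset V$ and $g(e)+g(-e)>2g(0)$.

The function $g$ is smooth and convex, and $g''(y_0)(e,e)>0$ at some $y_0\in[-e,e]$. Let $Q(h)=\frac12g''(y_0)(h,h)$.

Being convex and differentiable, $f$ is continuously differentiable on $a+Y$. Differentiating (2.7) shows that the Bregman distance of $g$ is
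$$D_g(y,y')=\int_YD(a+y-z,a+y'-z)\eta(z)\,dz.$$
Integrate the assumed inequality at $p=a+y_0-z$ against $\eta$. This gives
$$D_g(y_0,y_0+tk)\le(1+\mu)D_g(y_0,y_0+th)+\kappa D_g(y_0+th,y_0+tk).$$
By Taylor's formula, $t^{-2}D_g(y_0+tu,y_0+tw)\to Q(u-w)$ as $t\to0$. Hence (2.5) holds. □

## 3. Main Results

**Theorem 3.1.** *Fix $c\in(0,1)$, $n\ge1$, $\mu\ge0$, and $\kappa\in[0,1)$. Suppose that $E$ has a kernel with the following property.*

(P) *For every $c$-contraction $T:E\to E$, with fixed point $p$, and every $x\in E$, the triple $(p,x,T^nx)$ is $(\mu,\kappa)$-admissible.*

*Then*
$$c^n\,d(E)\le\Lambda. \tag{3.1}$$
*If $\kappa=0$, every space satisfying (3.1) has such a kernel. For any $\kappa\in[0,1)$, if $c^n\le1/2$, some space with $c^nd(E)=\Lambda$ has such a kernel.*

*Proof.* Write $\gamma=c^n$. We proceed in three steps.

*Step 1.* The bound (3.1) holds.

Let $\|k\|\le\gamma\|h\|$, and write $k=\lambda^n\|h\|v$ with $0\le\lambda\le c$ and $\|v\|=1$. For any $p\in E$, the mapping
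$$Tx=p+\lambda\|x-p\|v$$
is a $c$-contraction that fixes $p$, and $T^n(p+th)=p+tk$ for $t>0$. Thus Lemma 2.5 applies with $V=E$. Lemma 2.4 gives $\gamma d(Y)\le\Lambda$ for every finite-dimensional $Y\ni e$, and Lemma 2.2 gives (3.1).

*Step 2.* The converse holds for $\kappa=0$.

Choose a Hilbert norm with $\|\cdot\|\le|\cdot|\le d(E)\|\cdot\|$, and let $f=|\cdot|^2$. Every $c$-contraction satisfies
$$D(p,T^nx)=|T^nx-p|^2\le c^{2n}d(E)^2D(p,x). \tag{3.2}$$
Since $\Lambda^2=1+\mu$ when $\kappa=0$, (3.1) implies (P).

*Step 3.* Equality is attained when $\gamma\le1/2$.

Put $d=\Lambda/\gamma$, so that $d\ge2(1+b)\ge(1+b)^2$. Let $|\cdot|$ be the usual norm of $\ell_2$, with unit ball $B_2$ and standard basis $\{e_i\}$. Let $E$ be $\ell_2$ normed by the unit ball
$$B=\overline{\operatorname{conv}}\ \bigcup_i\big(\{\pm de_i\}\cup(\pm be_i+B_2)\big).$$
The dual norm is
$$\|u\|_*=\max\{d\|u\|_\infty,\ |u|+b\|u\|_\infty\}. \tag{3.3}$$

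Suppose that a Hilbert norm lies between $\|\cdot\|_*$ and $\lambda\|\cdot\|_*$. Averaging its square over the vectors $\pm e_1\pm\dots\pm e_m$ gives
$$md^2\le\lambda^2\max\{d,\sqrt m+b\}^2.$$
Letting $m\to\infty$, we get $d(E)=d(E^*)\ge d$. Also $|u|\le\|u\|_*\le d|u|$, so $d(E)=d$.

It remains to prove (P) for $f=|\cdot|^2$. By Lemma 2.4 and homogeneity, it suffices to verify (2.6) when $\|h\|=1$ and $k=\gamma y$ with $y\in B$. Choose $u$ with $\|u\|_*=\langle h,u\rangle=1$. We claim that
$$b\langle y,u\rangle+|y||u|\le d,\quad\forall y\in B. \tag{3.4}$$
At $y=\pm de_i$, the left side is at most $d(b\|u\|_\infty+|u|)\le d$. On $\pm be_i+B_2$, it is at most $(1+b)^2|u|\le d$. It is convex and continuous in $y$, so (3.4) follows.

Dividing (3.4) by $d$ gives $\theta\langle k,u\rangle+|k||u|/\Lambda\le1$. Therefore
$$\frac{|k||u|}{\Lambda}\le\langle h-\theta k,u\rangle\le|h-\theta k||u|,$$
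which is (2.6). □

We now let the constants depend on the mapping. Identify the affine contraction $Tx=p+A(x-p)$ with the pair $(p,A)$ in the Baire space
$$\mathcal X=E\times\{A\in\mathcal L(E):\|A\|<1\},$$
where $\mathcal L(E)$ is the space of bounded linear operators with the operator norm.

**Theorem 3.2.** *Let $E$ not be isomorphic to a Hilbert space, and let $f$ be a kernel on $E$. Then a residual set of $T=(p,A)\in\mathcal X$ has the following property: for all $n\ge1$, $\mu\ge0$, and $\kappa\in[0,1)$, there are points $x$ arbitrarily close to $p$ with*
$$D(p,T^nx)>(1+\mu)D(p,x)+\kappa D(x,T^nx). \tag{3.5}$$

*Proof.* For $n,m\ge1$, let $\mathcal X_{n,m}$ consist of the pairs $(p,A)$ such that $(p,p+h,p+A^nh)$ is $(m,1-1/m)$-admissible whenever $\|h\|\le1/m$. These sets are closed in $\mathcal X$, and they cover the pairs that lack the stated property. It suffices to show that each has empty interior.

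Suppose instead that $\mathcal X_{n,m}$ contains $V\times\{A:\|A-A_0\|\le n\sigma\}$, where $V$ is nonempty and open and $\sigma>0$. Let $e$ be given by Lemma 2.5, and let $Y_0\ni e$ be any finite-dimensional subspace. We will bound $d(Y_0)$ independently of $Y_0$.

*Step 1.* We enlarge $Y_0$.

For $j=1,\dots,n-1$, choose successively $z_j\in E$ and $g_j\in E^*$ with
$$\|z_j\|=\|g_j\|=g_j(z_j)=1,\qquad g_j=0\ \text{ on }\ Y_{j-1}+A_0Y_{j-1},$$
and put $Y_j=Y_{j-1}+A_0Y_{j-1}+\mathbb Rz_j$. This is possible by the Hahn–Banach theorem: $E$ is infinite dimensional, so every finite-dimensional subspace is at distance one from some unit vector.

Let $Y=Y_{n-1}+A_0Y_{n-1}$. Let $Q$ be the form on $Y$ supplied by Lemma 2.5, and write $|\cdot|=\sqrt Q$.

*Step 2.* We perturb $A_0$ so as to move $A^nh$ in a prescribed direction.

Let $h,w\in Y_0$ satisfy $\|h\|=\|w\|=1$, and choose $g_0\in E^*$ with $\|g_0\|=g_0(h)=1$. Define
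$$A_\pm x=A_0x+\sigma\sum_{i=0}^{n-2}g_i(x)z_{i+1}\pm\sigma g_{n-1}(x)w. \tag{3.6}$$
Then $\|A_\pm-A_0\|\le n\sigma$.

For $0\le j\le n-1$, we claim that $h_j=A_\pm^jh$ is independent of the sign, lies in $Y_j$, and satisfies $g_j(h_j)=\sigma^j$. This is clear for $j=0$. If it holds for some $j\le n-2$, then $g_i(h_j)=0$ for $i>j$, and so
$$h_{j+1}=A_0h_j+\sigma\sum_{i=0}^jg_i(h_j)z_{i+1}\in\sigma^{j+1}z_{j+1}+Y_j+A_0Y_j.$$
This proves the claim. One more application of (3.6) yields
$$A_\pm^nh=k\pm\sigma^nw \tag{3.7}$$
for some $k\in Y$ independent of the sign.

*Step 3.* We derive a contradiction.

Take $\Lambda,\theta,b$ from (2.4) with $\mu=m$ and $\kappa=1-1/m$. Then $b<1$. Lemmas 2.5 and 2.4 give
$$|A_\pm^nh|\le\Lambda|h-\theta A_\pm^nh|\le\Lambda|h|+b|A_\pm^nh|.$$
Together with (3.7), this shows that
$$\sigma^n|w|\le\frac{|A_+^nh|+|A_-^nh|}{2}\le\frac{\Lambda}{1-b}|h|.$$
The form $Q$ does not depend on the unit vectors $h,w\in Y_0$, and $Q(e)>0$. Hence $d(Y_0)\le\Lambda\sigma^{-n}/(1-b)$. Lemma 2.2 gives $d(E)<\infty$, contrary to the hypothesis. □

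For nonexpansive mappings, the obstruction is isometric. The proof inserts a small bump into a given mapping, a familiar device in the study of typical nonexpansive mappings; compare [13].

**Theorem 3.3.** *Suppose that the norm of $E$ does not come from an inner product. Let $f$ be a kernel on $E$, and let $C$ be bounded, closed, and convex with nonempty interior. Then $\mathcal P_f(C)\cap\mathcal N(C)$ is meagre in $\mathcal N(C)$.*

*Proof.* There are two steps.

*Step 1.* There are $c\in(0,1)$ and $\mu>0$ such that, for every nonempty open $V$ and every $r>0$, some triple with
$$p\in V,\qquad\|x-p\|<r,\qquad\|y-p\|\le c\|x-p\| \tag{3.8}$$
is not $(\mu,1)$-admissible.

Fix a plane $Z\subset E$ on which the parallelogram law fails. Suppose that the assertion is false for $c=1-1/j$ and $\mu=1/j$, for every $j\ge2$. Apply Lemmas 2.5 and 2.4 on $Z+\mathbb Re$, where $e$ may depend on $j$, and restrict to $Z$. We obtain positive definite forms $Q_j$ on $Z$ with
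$$Q_j(k)\le(1+1/j)Q_j(h)+Q_j(h-k)\quad\text{whenever }\|k\|\le(1-1/j)\|h\|.$$
Normalize each $Q_j$ to have maximum one on the unit circle of $Z$, and pass to a subsequential limit $Q$. By continuity, $Q(k)\le Q(h)+Q(h-k)$ whenever $\|k\|\le\|h\|$. For unit vectors $h,k\in Z$, this gives
$$|Q(h)-Q(k)|\le Q(h-k)\le\|h-k\|^2.$$
Thus $Q$ has derivative zero along a Lipschitz parametrization of the unit circle. It follows that $Q=\|\cdot\|^2$ on $Z$, a contradiction.

*Step 2.* The class is covered by countably many nowhere dense sets.

With $\mu$ as in Step 1, let $\mathcal N_n$ consist of the $T\in\mathcal N(C)$ having a fixed point $p$ such that $(p,x,T^nx)$ is $(\mu,1)$-admissible for all $x\in C$. Since $\mu_n\to0$ in Definition 2.1, these sets cover $\mathcal P_f(C)\cap\mathcal N(C)$.

Fix $n$, $T_0\in\mathcal N(C)$, and $s\in(0,1)$. For $p\in C$, put
$$z_p=\frac{p-(1-s)T_0p}{s},\qquad S_p=(1-s)T_0+sz_p.$$
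Take any $z\in\operatorname{int}C$. The fixed point $p_0$ of $(1-s)T_0+sz$ lies in $\operatorname{int}C$, and $z_{p_0}=z$. Hence there are an open set $V\ni p_0$ and $r\in(0,s)$ such that, for $p\in V$, the set $C$ contains $z_p$ and the closed ball of radius $2r$ about $p$. For such $p$, the mapping $S_p$ is a $(1-s)$-contraction of $C$ that fixes $p$.

Choose a triple as in Step 1. Then $\rho=\|x-p\|>0$, and $y=p+\lambda^n\rho v$ for some $\lambda\in[0,1)$ and some unit vector $v$. Define $T:C\to C$ by
$$T(p+u)=\begin{cases}p+\lambda\min\{\|u\|,\,2\rho-\|u\|\}\,v,&\|u\|\le2\rho,\\ S_p(p+Gu),&\|u\|\ge2\rho,\end{cases} \tag{3.9}$$
where $Gu=(1-2\rho/\|u\|)u$. For $\|u\|\ge\|w\|\ge2\rho$, we have
$$\|Gu-Gw\|\le\Big(1-\frac{2\rho}{\|u\|}\Big)\|u-w\|+\frac{2\rho}{\|u\|}\big(\|u\|-\|w\|\big)\le\|u-w\|.$$
The two formulas in (3.9) agree when $\|u\|=2\rho$. Since $C$ is convex, $T$ is an $L$-contraction with $L=\max\{\lambda,1-s\}$. Moreover,
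$$Tp=p,\qquad T^nx=y,\qquad\sup_C\|T-T_0\|\le s(\operatorname{diam}C+3).$$

Let $T'\in\mathcal N(C)$ be within $\delta$ of $T$. Every fixed point of $T'$ is within $\delta/(1-L)$ of $p$, and $\|(T')^nx-y\|\le n\delta$. Failure of admissibility is an open condition, so $T'\notin\mathcal N_n$ for small $\delta$. As $T_0$ and $s$ were arbitrary, $\mathcal N_n$ is nowhere dense. □

For the functional $\phi$ of the given norm, there is an exact criterion. It shows that the $\kappa$-term adds no new spaces.

**Theorem 3.4.** *For a smooth Banach space $E$, the following are equivalent.*

(i) *Every contraction of $E$ is an asymptotically strict quasi-$\phi$-pseudocontraction.*

(ii) *Every contraction of $E$ satisfies (1.3) with $\kappa=0$ and with $\mu_n=0$ for all large $n$.*

(iii) *For each $p\in E$ there is $K\ge1$ such that*
$$K^{-1}\|x-p\|^2\le\phi(p,x)\le K\|x-p\|^2,\quad\forall x\in E. \tag{3.10}$$

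*Proof.* Under (iii), a $c$-contraction satisfies $\phi(p,T^nx)\le K^2c^{2n}\phi(p,x)$. This gives (ii), and (ii) implies (i).

Assume (i). Since $\phi(0,x)=\|x\|^2$ and $\phi$ is homogeneous, it suffices to prove (3.10) when $\|p\|=1$.

*Step 1.* There is $m\ge1$ such that $(p,x,y)$ is $(m,1-1/m)$-admissible whenever $4\|y-p\|\le\|x-p\|\le1/m$.

Otherwise, choose a violating pair $(x_m,y_m)$ for each $m$, and put $t_m=\|x_m-p\|>0$. Keep an infinite set of indices for which the intervals $[t_m/2,3t_m/2]$ are disjoint. Summing over these indices, define
$$Tx=p+\sum_m\max\Big\{0,\ 1-\frac{2\,\big|\|x-p\|-t_m\big|}{t_m}\Big\}(y_m-p).$$
This is a $\frac12$-contraction with $Tp=p$ and $Tx_m=y_m$. It violates (1.3) at $n=1$ for every $\mu_1$ and every $\kappa<1$, contrary to (i).

*Step 2.* We test Step 1 along the line through $p$.

Put $\kappa=1-1/m$ and $M=32m(m+1)$. By (2.2), the triples of Step 1 satisfy
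$$\frac{\phi(p,y)}m\le2(m+1)\langle x-p,Jx-Jp\rangle+2\kappa\langle x-p,Jp-Jy\rangle. \tag{3.11}$$
Given $y$, take $x=(1\pm4\|y-p\|)p$. Given $x$, take $y=(1\pm\|x-p\|/4)p$. In each case, one choice of sign makes the last term of (3.11) nonpositive. For $x$ and $y$ within $1/(4m)$ of $p$, we obtain
$$\phi(p,y)\le M\|y-p\|^2,\qquad\langle x-p,Jx-Jp\rangle\ge M^{-1}\|x-p\|^2. \tag{3.12}$$

*Step 3.* We deduce (3.10).

For a unit vector $u$, the function $\omega(t)=\langle u,J(p+tu)-Jp\rangle$ is continuous and nondecreasing, $\omega(0)=0$, and
$$\phi(p,p+tu)=2\int_0^t(\omega(t)-\omega(s))\,ds. \tag{3.13}$$
Let $0<t\le1/(4m)$. From (3.12) and (3.13), we get $\omega(t)-\omega(t/2)\le Mt$. Summing over $t,t/2,t/4,\dots$ gives $\omega(t)\le2Mt$.

Also $\omega(t)\ge t/M$ by (3.12). The integrand in (3.13) is therefore at least $t/(2M)$ for $s\le t/(4M^2)$, and so
$$\frac{t^2}{4M^3}\le\phi(p,p+tu)\le Mt^2.$$
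For larger $t$, note that (3.13) is nondecreasing in $t$ and lies between $\max\{t-2,0\}^2$ and $(t+2)^2$. All these bounds are independent of $u$, and (3.10) follows. □

We end with three consequences.

**Corollary 3.5.** *A Banach space $E$ has a kernel $f$ for which $\mathcal P_f(E)$ contains every contraction if and only if $E$ is isomorphic to a Hilbert space. With $B_E$ the closed unit ball, it has a kernel for which $\mathcal P_f(B_E)$ contains every nonexpansive selfmapping with a fixed point if and only if $E$ is a Hilbert space.*

*Proof.* The first assertion follows from Theorem 3.2 and (3.2). For the second, necessity follows from Theorem 3.3 and Lemma 2.3, and sufficiency from the choice $f=\|\cdot\|^2$. □

**Corollary 3.6.** *Let $1\le q\le\infty$ and $m\ge2$. Suppose that, for the Bregman distance of some kernel, all $c$-contractions of $\ell_q^m$ satisfy (1.3) with the same $\kappa\in[0,1)$ and $\{\mu_n\}$. Then*
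$$\mu_n\ge(1-\kappa)\,c^{2n}\,m^{|1-2/q|}-2,\quad\forall n\ge1.$$

*Proof.* Combine (3.1), the inequality $\Lambda^2\le(1+\mu+\kappa)/(1-\kappa)$, and the classical value $d(\ell_q^m)=m^{|1/2-1/q|}$. □

**Corollary 3.7.** *Let $E$ be uniformly convex and smooth but not isomorphic to a Hilbert space, for instance $\ell_q$ or $L_q[0,1]$ with $1<q<\infty$ and $q\ne2$. For a residual set of affine contractions $T$ of $C=E$, the following holds. Whatever $\kappa\in[0,1)$ and $\mu_n\ge0$ are chosen, there are starting points $x_0$, arbitrarily close to the fixed point $p$, for which algorithm (1.4) either becomes undefined or has no subsequence converging weakly to $p$. The same holds for every power of $T$.*

*Proof.* Here $x_1=x_0$ and $M_1=\phi(p,x_0)$. By (2.2), $p\in C_2$ if and only if $(p,x_0,Tx_0)$ is $(\mu_1,\kappa)$-admissible. Theorem 3.2 supplies $x_0$ for which this fails. All later iterates lie in the closed convex set $C_2$, which excludes $p$. For $T^n$, use (3.5) with exponent $n$. □

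*Remark 3.8.* Two restrictions in these results cannot be removed.

First, the kernel must be fixed before the mapping. In a smooth space, a single contraction is covered by $f=\|\cdot-p\|^2$, but this choice requires the fixed point that the algorithm is meant to find.

Second, the results do not extend to variants of (1.3) with an additive error tending to zero. On a bounded set, every $c$-contraction satisfies $\phi(p,T^nx)=O(c^n)$, so it belongs to such a class.

## References

[1] T. H. Kim and H. K. Xu, "Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions," *Nonlinear Analysis*, vol. 68, no. 9, pp. 2828–2836, 2008.

[2] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Marcel Dekker, New York, NY, USA, 1996.

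[3] S. Matsushita and W. Takahashi, "A strong convergence theorem for relatively nonexpansive mappings in a Banach space," *Journal of Approximation Theory*, vol. 134, no. 2, pp. 257–266, 2005.

[4] H. H. Bauschke, J. Chen, and X. Wang, "A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings," arXiv:1309.6402, 2013.

[5] R.-P. Kostecki, "Vaĭnberg–Brègman relative entropy and quasinonexpansive operators," arXiv:2511.14873, 2025.

[6] X. Qin, T. Wang, and S. Y. Cho, "Hybrid projection algorithms for asymptotically strict quasi-ϕ-pseudocontractions," *Abstract and Applied Analysis*, vol. 2011, Article ID 142626, 13 pages, 2011.

[7] S. Kwapień, "Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients," *Studia Mathematica*, vol. 44, pp. 583–595, 1972.

[8] M. Fabian, J. H. M. Whitfield, and V. Zizler, "Norms with locally Lipschitzian derivatives," *Israel Journal of Mathematics*, vol. 44, pp. 262–276, 1983.

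[9] L. V. Kovalev, "Quasiconformal geometry of monotone mappings," *Journal of the London Mathematical Society*, vol. 75, pp. 391–408, 2007.

[10] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, vol. 1364 of *Lecture Notes in Mathematics*, Springer, Berlin, Germany, 2nd edition, 1993.

[11] J. T. Joichi, "Normed linear spaces equivalent to inner product spaces," *Proceedings of the American Mathematical Society*, vol. 17, pp. 423–426, 1966.

[12] S. Reich and A. J. Zaslavski, "The set of noncontractive mappings is σ-porous in the space of all nonexpansive mappings," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 333, pp. 539–544, 2001.

[13] C. Bargetz and M. Dymond, "σ-Porosity of the set of strict contractions in a space of non-expansive mappings," *Israel Journal of Mathematics*, vol. 214, pp. 235–244, 2016.
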